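# ASYMPTOTICALLY EXACT MINIMAX ESTIMATION OF A DENSITY FROM RIGHT-CENSORED OBSERVATIONS BY MAXIMUM PENALIZED LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* Good and Gaskins' first MPLE; Fisher information; Supremum norm; Exact minimax constant; Confidence bands; Kaplan–Meier estimator.

## ABSTRACT

A lifetime density $f$, with Fisher information at most a known $L$, is to be estimated from $n$ items. The right-censoring rule is arbitrary, provided that it does not anticipate failures and ends the test by a fixed time. The error in $\sqrt f$ is measured in a weighted supremum norm over the times at which at least $n/\log n$ items are at risk, omitting short neighborhoods of the origin and of mass withdrawals. Where $f\ge n^{-\beta}$, $0<\beta<1/2$, the first maximum penalized likelihood estimator (MPLE) of Good and Gaskins with smoothing parameter $(\log n)/(2L)$ has normalized risk at most $1/4+o(1)$, uniformly in the censoring rule. Under Type I censoring, Type II censoring at a fixed fraction of failures, or random censoring with a bounded density, no estimator has a smaller constant. If $f$ may be as small as $n^{-1/2}$, or may vanish, the exact constant is larger by an explicit factor $\kappa\approx1.09$, and another estimator is shown to attain it.

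## 1. INTRODUCTION

The likelihood of a sample has no maximum over the class of all densities. Good and Gaskins (1971) restored a maximum by subtracting a multiple $\alpha$ of the Fisher information from the log likelihood. For complete samples, De Montricher, Tapia and Thompson (1975) identified this MPLE through an exponential spline. Klonias (1982) proved its consistency, with rates, in several norms. Eggermont and LaRiccia (1999) obtained optimal $L^1$ rates by comparing it pointwise with a kernel estimator.

Lubecke and Padgett (1984) defined the estimator for arbitrarily right-censored data and addressed its existence and uniqueness. They left its statistical behavior open. Rates under censoring are known for other penalties, such as quadratic penalties on the log hazard (Cox and O'Sullivan, 1990). Results on rates show that penalized likelihood does about as well as kernel smoothing. They do not identify a problem for which it is the best method.

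Best methods for the supremum norm, in the sense of the exact minimax constant, were found on Hölder classes by Korostelev (1993) and Donoho (1994), and for densities by Korostelev and Nussbaum (1999). Gaïffas (2007) treated regression with a random design, normalizing the error by the local amount of data, as we shall do. All of these estimators were built for the purpose.

The closest work on constants is that of Tsybakov (1998). For Sobolev balls in Gaussian white noise he found the sharp adaptive constants and bounded the loss of efficiency relative to the nonadaptive risk. Our value $1/4$ is what a white noise calculation of this kind predicts, and we claim no novelty for that calculation. The equivalence of density estimation with white noise (Nussbaum, 1996) does not, however, give the risk of a particular estimator or cover sequential censoring. It also fails for small densities (Ray and Schmidt-Hieber, 2019).

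In this paper we show that the censored MPLE itself attains an exact minimax constant. Let $f$ have Fisher information at most $L$ and survival function $S$, and let $Y(t)$ be the number at risk. With $\alpha=(\log n)/(2L)$, for every nonanticipating censoring rule of bounded duration and with probability tending to one,

$$|\hat f(t)^{1/2}-f(t)^{1/2}|\le\Big(\frac14+o(1)\Big)\Big(\frac{L\,S(t)\log n}{Y(t)}\Big)^{1/4}.$$

This holds simultaneously at all regular times, defined in Section 2, at which $f(t)\ge n^{-\beta}$, for fixed $\beta<1/2$. Section 3 shows that $1/4$ cannot be improved under a stability condition met by the usual censoring schemes. Section 4 proves the upper bound and derives confidence bands. It also shows that the same estimator gives a survival function equivalent to that of Kaplan and Meier, when $f$ is positive and a fixed fraction of the items remains at the end of the test. Section 5 completes the determination of the minimax constant, which jumps at $\beta=1/2$ to a value governed by Poisson large deviations. To our knowledge these exact results are new even for complete samples.

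## 2. NOTATION AND BASIC DEFINITIONS

Let $X_1^0,\dots,X_n^0$ be independent lifetimes with density $f$ on $[0,\infty)$. Write $S$ for the survival function, $\lambda=f/S$, $\Lambda=-\log S$ and $u=\sqrt f$. Fix $L>0$. Let $\mathcal F(L)$ be the class of densities with $u\in H^1(0,\infty)$ and Fisher information $I(f)=4\int u'^2\le L$. By the Cauchy–Schwarz inequality,

$$|u(t)-u(s)|\le\tfrac12(L|t-s|)^{1/2},\qquad f(t)\le (LS(t))^{1/2}.\tag{2.1}$$

Fix $\tau<\infty$. A *censoring scheme* is a rule, not depending on $f$, which assigns withdrawal times $U_i\in(0,\tau]$. Whether an item is withdrawn by time $t$ must be determined by the failures observed up to and including $t$, together with a random element independent of the lifetimes. Fixed, random, Type II, progressive and adaptive censoring are all included, once the test is stopped at $\tau$.

We observe $x_i=\min(X_i^0,U_i)$ and $d_i=1\{X_i^0\le U_i\}$. Let $N$ be the counting measure of the observed failures and let $Y(t)=\#\{i:x_i\ge t\}$. We use two standard facts (Andersen, Borgan, Gill and Keiding, 1993, Chapters II and III). First, $dM=dN-Y\lambda\,dt$ defines a martingale. Second, the log likelihood is, up to a term free of $f$,

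$$\ell(f)=\sum_i\{d_i\log f(x_i)+(1-d_i)\log S(x_i)\}=\int\log\lambda\,dN-\int Y\lambda\,dt.$$

In particular $E_f\,e^{\ell(g)-\ell(f)}\le1$ for every density $g$. We also use Bernstein's inequality for martingales (see van de Geer, 1995): if $\phi$ is nonrandom and $|\phi|\le b$, then

$$P\Big(\Big|\int\phi\,dM\Big|\ge x,\ \int\phi^2Y\lambda\,dt\le s^2\Big)\le2\exp\Big(-\frac{x^2}{2s^2+2bx}\Big).\tag{2.2}$$

The *MPLE* $\hat f=\hat u^2$ maximizes

$$\ell(g)-\alpha I(g),\qquad \alpha=\frac{\log n}{2L},\tag{2.3}$$

over all densities $g$ on $[0,\infty)$. Its survival, hazard and cumulative hazard functions are $\hat S,\hat\lambda,\hat\Lambda$. If no failure is observed we set $\hat f=0$ and $\hat S=1$.

The effective sample size and the normalizing rate are

$$W(t)=\min\{Y(t)/S(t),\,2n\},\qquad \psi(t)=\{L\log n/W(t)\}^{1/4}.$$

The truncation at $2n$ only keeps the loss bounded on an event of negligible probability. Under random censoring $W(t)$ is close to $nP(U_1\ge t)$.

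Let $\delta=n^{-1/2}(\log n)^4$. A time $t$ is *regular* if

$$t\ge\delta,\qquad Y(t)\ge n/\log n,\qquad Y(t+\delta)\ge(1-n^{-1/8})\,Y(t-\delta).$$

Since $\int_\delta^\infty\{Y(t-\delta)-Y(t+\delta)\}dt\le2n\delta$, the irregular times with $Y(t)\ge n/\log n$ have total length at most $3n^{-3/8}(\log n)^5$, whatever the data.

For $0<\beta\le\infty$ let $T_\beta$ be the set of regular times with $f(t)\ge n^{-\beta}$, where $n^{-\infty}=0$. The loss of an estimator $\tilde f\ge0$ on an interval $B$ is

$$D_\beta(\tilde f;B)=\sup_{t\in T_\beta\cap B}\frac{|\tilde f(t)^{1/2}-f(t)^{1/2}|}{\psi(t)},$$

with $\sup\emptyset=0$. We write $D_\beta(\tilde f)$ when $B=[0,\tau]$.

Finally, let $Q(x,c)=x^2\log(x^2/c^2)-x^2+c^2$ for $x,c\ge0$, with $Q(0,c)=c^2$. This function is homogeneous of degree two. Put

$$\mu=\int_0^1Q(x,1)^{1/2}dx\approx0.594,\qquad\kappa=(\sqrt2\,\mu)^{-1/2}\approx1.09,$$

and let $c_\beta=1/4$ for $\beta<1/2$ and $c_\beta=\kappa/4$ for $\beta\ge1/2$.

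**Lemma 2.1.** Let $c>0$.

(a) $Q(x,c)$ increases as $x$ moves away from $c$. The ratio $Q(x,c)/(x-c)^2$ increases strictly in $x$, equals $1$ at $x=0$ and tends to $2$ as $x\to c$. In particular $\kappa>1$.

(b) The function $\Pi(x)=|\int_x^cQ(s,c)^{1/2}ds|$ satisfies $\mu(x-c)^2\le\Pi(x)\le Q(x,c)$.

(c) If $c'\ge c$, then $Q(x,c')^{1/2}\le Q(x,c)^{1/2}+2(c'-c)$.

*Proof:* We have $\partial_xQ=4x\log(x/c)$, and $\partial_x^2Q=4+4\log(x/c)$ is increasing. Taylor's formula at $x=c$ gives (a). Substituting $s=c-\vartheta(c-x)$, $0\le\vartheta\le1$, we see from (a) that $\Pi(x)/(x-c)^2$ is smallest at $x=0$, where it equals $\mu$. Also $\Pi(x)\le|x-c|Q^{1/2}\le Q$. For (c), $\partial_cQ=2(c^2-x^2)/c$ is negative when $c<x$ and is at most $4(c-x)\le4Q^{1/2}$ when $c>x$. ///

## 3. A LOWER BOUND FOR ALL ESTIMATORS

Let $B=[t_0,t_1]$ with $0<t_0<t_1<\tau$. A sequence of schemes is *stable on $B$* if there is a continuous function $G>0$ on $B$ with the following property. Whenever the lifetimes are exponential with rates $\theta_n\to0$, we have $\sup_B|Y/n-G|\to0$ in probability, and all points of $B$ are regular with probability tending to one.

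The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality shows that the following schemes are stable:

- Type I censoring at $\tau$;
- Type II censoring at the $k$th failure, with $\liminf k/n>0$;
- random censoring with a bounded density on $(0,\tau)$, a possible atom at $\tau$, and $P(U_1\ge t_1)>0$.

**Theorem 3.1.** Suppose that the schemes are stable on $B$. For $0<\beta\le\infty$, $p\ge1$ and $c<c_\beta$,

$$\liminf_n\inf_{\tilde f}\sup_{f\in\mathcal F(L)}E_fD_\beta(\tilde f;B)^p\ge c_\beta^p,\qquad \liminf_n\inf_{\tilde f}\sup_{f\in\mathcal F(L)}P_f\{D_\beta(\tilde f;B)>c\}\ge\frac12.$$

*Proof:* We hide a single dip at an unknown place, as in minimax testing (see Lepski and Tsybakov, 2000).

*The shape of the dip.* Fix a small $\eta>0$. We need numbers $C_n$ and a compactly supported Lipschitz function $\phi\ge0$ such that

$$\phi(0)=\max\phi=2c_\beta-\eta,\qquad\int\phi'^2<\frac14,\qquad q:=\lim_n\int Q(C_n-\phi,C_n)<\frac12.\tag{3.1}$$

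If $\beta<1/2$, take $\phi(x)=(\frac12e^{-|x|}-\eta)_+$ and any $C_n\to\infty$. Then $q=2\int\phi^2$, and (3.1) holds.

If $\beta\ge1/2$, take $C_n=C=\kappa/2$. Let $y$ be the even function with $y(0)=0$ and $y'=\{Q(y,C)/2\}^{1/2}$ on $(0,\infty)$. It increases to $C$, and

$$\int y'^2=\sqrt2\,\mu C^2=\frac14,\qquad\int Q(y,C)=2\int y'^2=\frac12.$$

Thus $\phi=(C-y-\eta)_+$ satisfies (3.1).

*The densities.* Choose $\varepsilon\in(0,\eta)$ with $(1+2\varepsilon)q<1/2$. After shrinking $B$ we may assume that $g\le G\le(1+\varepsilon)g$ on $B$ for a constant $g>0$. Put

$$v=ng,\qquad h=\{\log n/(Lv)\}^{1/2},\qquad \psi_0=(L\log n/v)^{1/4},$$

so that $\psi_0^2=Lh$ and $vh\psi_0^2=\log n$. Let $\theta=(\log n)^{-1/4}$ if $\beta<1/2$ and $\theta=C^2\psi_0^2$ otherwise. Then $C_n=\theta^{1/2}/\psi_0$ is as required above. Define hazards by $\lambda_0=\theta$ and

$$\lambda_j(t)^{1/2}=\theta^{1/2}-\psi_0\,\phi((t-s_j)/h),\qquad j=1,\dots,m.$$

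The points $s_1<\dots<s_m$ are chosen so that the dips have disjoint supports in $B$ and $m$ is of order $1/h$. Hence $\log m\sim\frac12\log n$.

The corresponding root densities satisfy $u_j'=S_j^{1/2}(\lambda_j^{1/2})'-\lambda_ju_j/2$. Thus $\|u_j'\|_2\le(L\int\phi'^2)^{1/2}+\theta/2$. For large $n$, every $f_j$ therefore belongs to $\mathcal F(L)$. It is also at least $n^{-\beta}$ on $B$, since $S_j\to1$ there and $\lambda_j\ge\theta/2$ or $\lambda_j\ge\eta^2\psi_0^2$ in the respective cases. As $S_j-S_0=O(h)$,

$$u_0(s_j)-u_j(s_j)=(\phi(0)+o(1))\psi_0\quad\text{uniformly in }j.\tag{3.2}$$

*The dip cannot be detected.* Let $P_j$ be the law of the data under $f_j$, let $M_j$ be the corresponding martingale, and let $\Gamma_j=dP_j/dP_0$. Then

$$\log\Gamma_j=\int\log(\lambda_j/\theta)\,dM_j+\int Y\,Q(\lambda_j^{1/2},\theta^{1/2})\,dt.$$

Under $P_j$ the first term has variance at most $4n\int(\theta^{1/2}-\lambda_j^{1/2})^2=O(\log n)$. The second is at most $(1+2\varepsilon)(q+o(1))\log n$ on the event $Y(t_0)\le(1+2\varepsilon)v$. This event has the same probability under $P_j$ as under $P_0$, and that probability tends to one. By Chebyshev's inequality there is $\gamma>0$ with

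$$\pi_n:=\max_jP_j(\Gamma_j>m^{1-\gamma})\to0.$$

Under $P_0$, the variable $\Gamma_j$ is determined by the history up to the end of the $j$th dip, and has conditional mean one given the history up to its start. The conditionally centered variables $\Gamma_j1\{\Gamma_j\le m^{1-\gamma}\}$ are therefore orthogonal, with variances at most $m^{1-\gamma}$. The discarded parts have means at most $\pi_n$. Consequently

$$E_0\Big|\frac1m\sum_j\Gamma_j-1\Big|\le m^{-\gamma/2}+2\pi_n\to0.$$

Thus the total variation distance between $P_0$ and $\bar P=m^{-1}\sum_jP_j$ tends to zero.

*The risk.* Let $A$ be the event that all points of $B$ are regular and $Y\ge(1-\varepsilon)v$ on $B$. Then $(P_0\wedge\bar P)(A)\to1$. Put $\zeta=\max_j|\tilde f(s_j)^{1/2}-u_0(s_j)|/\psi_0$. Since $W\ge Y$, on $A$ the loss at $f_0$ is at least $(1-\varepsilon)\zeta$. By (3.2), the loss at each $f_j$, $j\ge1$, is at least $(1-\varepsilon)(x-\zeta)_+$, where $x=\phi(0)-o(1)$ is nonrandom. Now

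$$\zeta^p+(x-\zeta)_+^p\ge2(x/2)^p,\qquad\max(\zeta,x-\zeta)\ge x/2.$$

Integrating over $A$ with respect to $P_0\wedge\bar P$, and then letting $\eta\to0$, gives both assertions. ///

The proof does not use the bound $U_i\le\tau$. It therefore covers complete samples, to which the later upper bounds apply after censoring at $\tau$.

## 4. THE RISK OF THE FIRST ESTIMATOR OF GOOD AND GASKINS

Put $a=4\alpha$, and let $\mathcal E=a\int\hat u'^2$ be the penalty paid by the MPLE. We begin with its Euler equation. The derivative of a survival term is nonlocal, so the equation has a variable coefficient. In this it differs from the equation in the June 1984 report of Lubecke and Padgett, and we derive it afresh.

**Proposition 4.1.** Suppose that a failure has been observed. Then (2.3) has a unique maximizer, and $\hat u>0$. There is a nonincreasing step function $V$, with $0<V\le n$, such that

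$$-a\hat u''+V\hat u=dN/\hat u,\qquad\hat u'(0)=0.\tag{4.1}$$

Moreover $\mathcal E\le n$ and $|\hat u'|\le(n/a)^{1/2}\hat u$. With $R(t)=a\hat u(t)\hat u'(t-)+a\int_t^\infty\hat u'^2$, we have $V\hat S=Y-R$ and, when $Y(t)>0$,

$$\Big|\hat\Lambda(t)-\int_{[0,t)}\frac{dN}Y\Big|\le\frac{2+\hat\Lambda(t)}{Y(t)}\,\sup_{[0,t]}|R|.\tag{4.2}$$

*Proof:* Over $y\in H^1(0,\infty)$ with $\|y\|_2\le1$, maximize

$$\sum_i\Big\{d_i\log y(x_i)^2+(1-d_i)\log\Big(1-\int_0^{x_i}y^2\Big)\Big\}-a\|y'\|_2^2.$$

Since $y^2\le2\|y'\|_2$, a maximizing sequence is bounded in $H^1$. A subsequence converges weakly and locally uniformly, and the absolute value $\hat u$ of its limit is a maximizer. The multiplier rule gives (4.1) with

$$V(t)=\nu+\sum_{i:\,x_i\ge t}\frac{1-d_i}{\hat S(x_i)},\qquad\hat S(t)=1-\int_0^t\hat u^2,$$

where $\nu\ge0$, and $\nu=0$ if $\|\hat u\|_2<1$.

The function $\hat u$ is positive at the failures. At any other zero its derivative would vanish, so by (4.1) it would vanish up to a neighboring failure. Hence $\hat u>0$. Beyond $\tau$ we have $a\hat u''=\nu\hat u$, which has a positive square integrable solution only if $\nu>0$. Thus $\|\hat u\|_2=1$, and $\hat u^2$ maximizes (2.3). The same reasoning applies to every maximizer of (2.3). The likelihood $\ell$ is concave, and $g'^2/g$ is convex in $(g,g')$, strictly so except along rays. Two maximizers therefore have the same logarithmic derivative, and coincide.

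By (4.1), $dR=V\hat f\,dt-dN$. It follows that $V\hat S+R-Y$ is constant, and it vanishes at infinity. At $t=0$ this gives $V(0)=n-\mathcal E$, so $V\le n$ and $\mathcal E\le n$.

The function $w=\hat u'/\hat u$ starts at zero, jumps only downward, and otherwise satisfies $w'\le n/a-w^2$. It cannot exceed $(n/a)^{1/2}$. If it fell below $-(n/a)^{1/2}$ it would reach $-\infty$ in finite time, which is impossible.

Finally, $Y\hat\lambda\,dt=dN+dR+R\hat\lambda\,dt$. Divide by $Y$ and integrate over $[0,t)$. Since $1/Y$ is nondecreasing, $|\int dR/Y|\le2\sup|R|/Y(t)$, and (4.2) follows. ///

If no failure is observed, these identities hold with $V=Y$ and $R=0$, and the arguments below remain valid.

From now on, $\tilde O(x)$ denotes a quantity bounded in absolute value by $x$ times a fixed power of $\log n$, for large $n$. A quantity is *negligible* if it is smaller than every power of $1/n$. Unless stated otherwise, all bounds are uniform in $f\in\mathcal F(L)$ and in the scheme. Put

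$$r=n^{-1/2}(\log n)^3,\qquad\bar u=u+n^{-1/4},$$

$$\sigma=\sup\{t:Y(t)\ge n/(2\log n)\},\qquad\tau^*=\sup\{t\le\tau:S(t)\ge1/(4\log n)\}.$$

For large $n$, regular times satisfy $4r\le t\le\sigma-4r$. By (2.1), $u(s)-u(t)=\tilde O(n^{-1/4})$ when $|s-t|\le2r$.

**Lemma 4.2.** There is an event $\Omega$, whose complement has negligible probability, on which the following hold.

(a) $\sigma\le\tau^*$, and $W=Y/S$ on $[0,\sigma]$.

(b) $M(J)=\tilde O(1+(n\int_Jf)^{1/2})$ for all intervals $J\subset[0,\sigma]$.

(c) $\mathcal E=\tilde O(n^{2/3})$.

*Proof:* By the DKW inequality for the lifetimes, $Y\le nS+n^{1/2}\log n$ everywhere, except with negligible probability. This gives (a).

On $[0,\tau^*]$ we have $Y\lambda\le4nf\log n$. Apply (2.2), with $s^2=4n\log n\int_Jf$ and $x=s\log n+(\log n)^2$, to the intervals whose endpoints lie on a grid of mesh at most $1/n$ in $[0,\tau^*]$. Each grid cell then has count and compensator $\tilde O(1)$, so (b) follows for all intervals.

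For (c), note that

$$\sup\hat f\le\int|\hat f'|\le2(\mathcal E/a)^{1/2}\le n.\tag{4.3}$$

Divide $[0,\tau]$ into $m=\lceil n^{2/3}\rceil$ equal cells. On each cell let $g$ be the maximum of $\hat f$, rounded up to a multiple of $1/n$. For $t>\tau$ let $g(t)$ be $e^{\tau-t}$ times $\hat S(\tau)$, the latter rounded up in the same way. Then $g_0=g/\int g$ belongs to a fixed set of at most $(n^2+1)^{m+1}$ densities, and

$$\ell(\hat f)\le\ell(g_0)+n\log\int g\le\ell(g_0)+2\tau n^{1/3}(\mathcal E/a)^{1/2}+\tau+1.$$

By Markov's inequality, except with negligible probability, every member of this set has $\ell(g_0)-\ell(f)\le4m\log n$. The definition of the MPLE gives

$$\mathcal E\le\alpha L+\ell(\hat f)-\ell(f).\tag{4.4}$$

Solving the resulting quadratic inequality for $\mathcal E^{1/2}$ proves (c). ///

Integration by parts in (b) gives a bound that we use repeatedly. On $\Omega$, for any interval $J\subset[0,\sigma]\cap[t-2r,t+2r]$ and any function $\phi$ of bounded variation, random or not,

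$$\int_J\phi\,dM=\tilde O(n^{1/4}\bar u(t))\,\{\sup_J|\phi|+\operatorname{Var}_J\phi\}.\tag{4.5}$$

The next lemma needs neither positivity of $f$ nor regularity of $t$. Its comparison with kernel estimators adapts an idea of Eggermont and LaRiccia (1999).

**Lemma 4.3.** On $\Omega$, $\hat S/S\to1$ uniformly on $[0,\sigma]$. Uniformly on $[0,\sigma-4r]$,

$$\frac{\hat S}S-1,\ \ \frac VW-1=\tilde O(n^{-1/3}),\qquad\hat u-u=\tilde O(n^{-1/4}),\qquad\hat u'=\tilde O(n^{3/8}\bar u^{1/2}).$$

*Proof:* By Lemma 4.2(b) and the monotonicity of $Y$, we have $\int_{[0,t)}dN/Y-\Lambda(t)=\tilde O(n^{-1/2})$ for $t\le\sigma$. Also $\Lambda(\sigma)\le\log(4\log n)$. Thus (4.2) and $V\hat S=Y-R$ give, for fixed $0<\gamma\le1/2$ and any $t\le\sigma$,

$$\sup_{[0,t]}|R|=\tilde O(n^{1-\gamma})\ \Longrightarrow\ \hat S/S,\ V/W=1+\tilde O(n^{-\gamma})\text{ on }[0,t].\tag{4.6}$$

Now $|R|\le\mathcal E+(an)^{1/2}\hat f$, and $\hat f=\tilde O(n^{1/3})$ by (4.3). So (4.6) applies on $[0,\sigma]$ with $\gamma=1/6$. In particular $V\ge v_0:=n/(4\log n)$ there.

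Let $\tilde V=\max(V,v_0)$. For $b\in\{a/2,a\}$ and $t\le\sigma-r$, let $k\in H^1(0,\infty)$ be the Green function defined by

$$b\int k'y'+\int\tilde Vky=y(t)\quad\text{for all }y\in H^1(0,\infty).$$

It is positive and convex on each side of $t$, increases up to $t$ and decreases afterward. It satisfies $\int\tilde Vk=1$. The maximum principle, comparing $\tilde V$ with the constant $v_0$, gives

$$k(s)\le(bv_0)^{-1/2}\exp\{-|s-t|(v_0/b)^{1/2}\}.$$

Hence $\sup k+\operatorname{Var}k=\tilde O(n^{-1/2})$, and contributions from outside $J=[t-r,t+r]\cap[0,\infty)$ are negligible. By (4.5),

$$\int_Jk\,dN=\int_JkWf+\tilde O(n^{-1/4}\bar u(t)).\tag{4.7}$$

Multiplying (4.1) by $\hat u$ gives $-\frac a2\hat f''+V\hat f=dN-a\hat u'^2\le dN$. With $b=a/2$ we obtain

$$\hat f(t)\le\int_Jk\,dN+O(n^{-1}).\tag{4.8}$$

Therefore $\hat f=\tilde O(1)$ and $R=\tilde O(n^{2/3})$ on $[0,\sigma-r]$. So (4.6) applies there with $\gamma=1/3$.

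For $t\le\sigma-2r$ and either value of $b$, (4.7) now becomes

$$\int_Jk\,dN=f(t)+\tilde O(n^{-1/4}\bar u(t)).$$

With (4.8) this gives $\hat u\le u+\tilde O(n^{-1/4})$ on $[0,\sigma-2r]$. With $b=a$, equation (4.1) gives $\hat u(t)\sup_J\hat u\ge\int_Jk\,dN$. For $t\le\sigma-3r$ and a suitable positive $\epsilon=\tilde O(n^{-1/4})$, we conclude that

$$\hat u(t)\{u(t)+\epsilon\}\ge u(t)^2-\epsilon\{u(t)+\epsilon\}.$$

Hence $\hat u(t)\ge u(t)-2\epsilon$.

For the derivative, extend $\hat u$ evenly, let $t\le\sigma-4r$, and put $s=n^{-5/8}\bar u(t)^{-1/2}\le r$. Within distance $s$ of $t$ we have $\hat u''\le(n/a)\hat u=\tilde O(n\bar u(t))$. So, for either one-sided derivative,

$$\mp s\hat u'(t)\le\hat u(t)-\hat u(t\pm s)+\tilde O(n\bar u(t)s^2)=\tilde O(n^{-1/4}).$$

Division by $s$ completes the proof. ///

Since $V$ is close to $W$, the likelihood adjusts the bandwidth to the censoring without being told the scheme. The next lemma expresses this through an equivalent kernel, in the sense of Silverman (1984). For $v>0$ put

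$$h=\Big(\frac a{2v}\Big)^{1/2},\qquad\psi_v=\Big(\frac{L\log n}v\Big)^{1/4},\qquad K_v(x)=\frac{e^{-|x|/h}}{2h}.$$

As in Section 3, $\psi_v^2=Lh$ and $vh\psi_v^2=\log n$. With $J=[t-r,t+r]$, define

$$\mathcal B(t,v)=\int_JK_v(s-t)\{u(s)-u(t)\}\,ds,\qquad Z(t,v)=\frac1{2v\,u(t)}\int_JK_v(s-t)\,dM(s).$$

**Lemma 4.4.** Let $0<\beta<1/2$ and $\gamma=\min\{1/12,(1-2\beta)/8\}$. On $\Omega$, uniformly in $t\in T_\beta$ and with $v=W(t)$,

$$\hat u(t)-u(t)=\mathcal B(t,v)+Z(t,v)+\tilde O(n^{-1/4-\gamma}).$$

*Proof:* Put $q=n^{-1/4}/u(t)\le n^{-2\gamma}$. On $J$, both $u$ and $\hat u$ equal $u(t)(1+\tilde O(q))$, and regularity gives $W=v(1+\tilde O(n^{-1/8}))$.

Two integrations by parts show that $\hat u(t)$ is the integral of $K_v(\cdot-t)$ over $J$ against the measure $\hat u-h^2\hat u''$, up to negligible boundary terms. By (4.1) and $dN=Wu^2ds+dM$, this measure is

$$\Big[\hat u-\frac W{2v}\Big(1+\frac u{\hat u}\Big)(\hat u-u)+\frac{W-V}{2v}\hat u\Big]ds+\frac{dM}{2v\hat u}.$$

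By Lemma 4.3 the bracket equals $u+\tilde O(n^{-1/4}q+n^{-1/3})$.

It remains to replace $\hat u$ by $u(t)$ in the last term. By Lemma 4.3, the function $K_v(\cdot-t)\{1/\hat u-1/u(t)\}$ has supremum plus variation

$$\tilde O\big(n^{1/4}u(t)^{-2}+n^{3/8}u(t)^{-3/2}\big)$$

on $J$. By (4.5) the replacement costs $\tilde O(n^{-1/4}(q+q^{1/2}))$. ///

**Theorem 4.5.** Let $0<\beta<1/2$, $p\ge1$ and $c>1/4$. Uniformly over $f\in\mathcal F(L)$ and over all censoring schemes,

$$P_f\{D_\beta(\hat f)>c\}\to0,\qquad E_fD_\beta(\hat f)^p\le4^{-p}+o(1).$$

Consequently, for schemes stable on $B$, the minimax risk over $\mathcal F(L)$ for the loss $D_\beta(\cdot\,;B)^p$ tends to $4^{-p}$, and the MPLE attains this limit.

*Proof:* The bias and the noise are each at most about $\psi/4$. We show that they are not large at the same place.

Writing $u(s)-u(t)$ as an integral of $u'$ and applying the Cauchy–Schwarz inequality gives

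$$|\mathcal B(t,v)|\le\frac12\int_Je^{-|s-t|/h}|u'(s)|\,ds\le\frac{\psi_v}4\Big(\frac4L\int_Ju'^2\Big)^{1/2}.\tag{4.9}$$

Let $\rho=\exp\{(\log n)^{1/2}\}$. Consider the pairs $(t',v')$ in which $t'\in[2r,\tau]$ is a multiple of $n^{-1/2}/\rho$ with $f(t')\ge n^{-\beta}/2$, and $v'\in[n/(2\log n),3n]$ is a multiple of $n/\rho$. There are at most $n^{1/2+o(1)}$ pairs.

Given $t\in T_\beta$ and $v=W(t)$, let $(t',v')$ be obtained by rounding. Then $\psi_{v'}/\psi(t)\to1$. The integrands defining $Z(t,v)$ and $Z(t',v')$ differ by a function with supremum plus variation $\tilde O(n^{-1/2}/(\rho u(t)))$. On $\Omega$, (4.5) therefore gives

$$Z(t,v)-Z(t',v')=\tilde O(n^{-1/4}/\rho)=o(\psi(t)).$$

On $\Omega$ the predictable variation of this $Z(t',v')$ is

$$\frac{1+o(1)}{4v'}\int K_{v'}^2=(1+o(1))\frac{\psi_{v'}^2}{16\log n}.$$

For every pair the integrand of $Z(t',v')$ is nonrandom and is $\tilde O(n^{-1/4-2\gamma})$. Fix $\varepsilon>0$ and $y>0$. By (2.2), the probability that $|Z(t',v')|\ge y\psi_{v'}/4$ while its predictable variation is at most $(1+\varepsilon)\psi_{v'}^2/(16\log n)$ does not exceed

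$$n^{-y^2/(2+2\varepsilon)+o(1)}.\tag{4.10}$$

Call a pair *rough* if $4\int_{t'-2r}^{t'+2r}u'^2>\varepsilon^2L$. Since $I(f)\le L$, there are only $n^{o(1)}$ rough pairs. Apply (4.10) with $y=\varepsilon$ to the rough pairs and with $y=1+\varepsilon$ to all others. The total probability is at most $n^{-c'}$ for some $c'>0$.

Outside these events, and on $\Omega$, there are two cases. If $(t',v')$ is rough, the bias is at most $\psi/4$ by (4.9) and the noise is at most $(\varepsilon+o(1))\psi/4$. Otherwise the bias is at most $\varepsilon\psi/4$ and the noise is at most $(1+\varepsilon+o(1))\psi/4$. In both cases Lemma 4.4 gives an error of at most $(1+3\varepsilon)\psi/4$ for large $n$.

Finally, $D_\beta(\hat f)=\tilde O(1)$ on $\Omega$ by Lemma 4.3, and it is always bounded by a power of $n$ by (4.3). The moment bound follows. The last assertion follows from Theorem 3.1. ///

For random censoring the result can be stated with a nonrandom weight on a fixed interval.

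**Corollary 4.6.** Let the $U_i\in(0,\tau]$ be a random sample, independent of the lifetimes, with a bounded density on $(0,\tau)$ and a possible atom at $\tau$. Let $B=[t_0,t_1]$, $0<t_0<t_1<\tau$, and suppose that $G(t)=P(U_1\ge t)$ is positive on $B$. Let $\mathcal F_n$ consist of the $f\in\mathcal F(L)$ with $f\ge(\log n)^{-1/3}$ on $B$. Then

$$\lim_n\ \inf_{\tilde f}\sup_{f\in\mathcal F_n}E_f\sup_{t\in B}\Big(\frac{nG(t)}{\log n}\Big)^{1/4}|\tilde f(t)^{1/2}-f(t)^{1/2}|=\frac{L^{1/4}}4,$$

and the limit is attained by the MPLE, which does not use $G$.

*Proof:* By (2.1), $S\ge(\log n)^{-2/3}/L$ on $B$. The functions $GS$ are uniformly Lipschitz on $[0,\tau]$. By the DKW inequality, $B\subset T_{1/4}$ and $W=nG(1+o(1))$ on $B$, except with negligible probability. Theorem 4.5 and (4.3) give the upper bound. The densities used for $\beta<1/2$ in Theorem 3.1 belong to $\mathcal F_n$, so its proof gives the lower bound. ///

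**Corollary 4.7.** Let $0<\beta<1/2$. On the regular times with $\hat f(t)\ge n^{-\beta}$, consider the band

$$\hat f(t)^{1/2}\pm c\,\{L\hat S(t)\log n/Y(t)\}^{1/4}.$$

If $c>1/4$, it covers $\sqrt f$ with probability tending to one, uniformly over $\mathcal F(L)$ and over all schemes. If $c<1/4$ and the schemes are stable on some interval, its smallest coverage probability over $\mathcal F(L)$ is at most $1/2+o(1)$, even if its center is replaced by any other estimator.

*Proof:* Let $0<\beta'<\beta<\beta''<1/2$. By Lemma 4.3, on $\Omega$ the indicated set of times lies between $T_{\beta'}$ and $T_{\beta''}$, and the half-width is $(c+o(1))\psi$. Apply Theorems 4.5 and 3.1. ///

The same smoothing parameter also serves for the survival function. This is an instance of the plug-in property of Bickel and Ritov (2003).

**Theorem 4.8.** Let $f\in\mathcal F(L)$ be fixed and positive on $[0,\tau]$. Let $x_{(n)}=\max_ix_i$, and suppose that $P\{Y(x_{(n)})\ge\varepsilon n\}\to1$ for some $\varepsilon>0$. If $S_{KM}$ is the Kaplan–Meier estimator, then

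$$\sup_{0\le t\le x_{(n)}-\delta}|\hat S(t)-S_{KM}(t)|=O_P((n\log n)^{-1/2}).$$

*Proof:* Work on $\Omega\cap\{Y(x_{(n)})\ge\varepsilon n\}$, where $\sigma=x_{(n)}$. We may assume that $\sigma\ge\delta$ and that a failure has been observed. On $[0,\tau]$, $\lambda$ is bounded above and away from zero, and $\lambda'$ is square integrable. Norms below are taken over $[0,\sigma]$.

Let $g=\max\{\log(\hat\lambda/\lambda),-2\}$. Since $\hat\lambda/\lambda-1-g\ge g^2/4$, there is $c>0$ with

$$\ell(\hat f)-\ell(f)\le\int g\,dM-cn\|g\|_2^2.$$

Where $g>-2$ we have $g'=2\hat u'/\hat u+\hat\lambda-\lambda'/\lambda$, and $\hat u$ is bounded away from zero because $\hat S/S\to1$. Also $\|\hat\lambda\|_2^2=O(\sup\hat f)$. By (4.3), $\|g'\|_2^2=O(1+\mathcal E/a)$.

Divide $[0,\sigma]$ at the multiples of $h_0=(a/n)^{1/2}$, merging the last incomplete cell with its neighbor. For a cell $J$ let $m_J$ be the supremum of $|M(J')|$ over its subintervals $J'$. Doob's inequality gives $\sum m_J^2=O_P(n)$. Since $|\int_Jg\,dM|\le m_J(\inf_J|g|+\int_J|g'|)$,

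$$\int g\,dM\le O_P(n^{1/2})\{h_0^{-1/2}\|g\|_2+h_0^{1/2}\|g'\|_2\}.$$

Insert these bounds in (4.4), maximize over $\|g\|_2$, and use $nh_0/a=1/h_0$. The result is

$$\mathcal E\le O_P(1)\{h_0^{-1}+(\mathcal E/h_0)^{1/2}\},$$

so $\mathcal E=O_P((n/\log n)^{1/2})$. By Lemma 4.3, $|R|\le\mathcal E+\tilde O(n^{3/8})$ on $[0,\sigma-4r]$. The assertion now follows from (4.2), because $-\log S_{KM}(t)=\int_{[0,t)}dN/Y+O(1/n)$. ///

## 5. DENSITIES THAT MAY VANISH

By Theorem 3.1, for stable schemes no estimator attains the constant $1/4$ when $\beta\ge1/2$. The restriction in Theorem 4.5 is therefore necessary. We now show that $\kappa/4$ is the exact constant throughout the remaining range.

Let $\Delta=n^{-1/2}(\log n)^{1/4}$ and $m=\lfloor(\log n)^{7/8}\rfloor$. For the bin $J_k=((k-1)\Delta,k\Delta]$ put

$$N_k=N(J_k),\qquad e_k=\int_{J_k}Y,\qquad z_k=(N_k/e_k)^{1/2}.$$

The *window* $H_j$ is the union of the bins with $|k-j|\le m$. For a regular time $t\in J_j$, with sums taken over this window, put

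$$\bar z=\Big(\frac{\sum N_k}{\sum e_k}\Big)^{1/2},\qquad\chi=\sum e_kQ(z_k,\bar z),\qquad\omega=\frac\kappa4\Big(\frac{L\log n}{Y(t)\hat S(t)}\Big)^{1/4}.$$

Thus $\chi$ is the log likelihood ratio statistic for a constant hazard in the window.

If $\chi>\frac12\log n+2(\log n)^{9/10}$, let $z^*=z_j$. Otherwise let $z^*$ be the point of $[\bar z-\omega,\bar z+\omega]$ nearest to $z_j$. Define $f^*(t)=\hat S(t)z^{*2}$. At irregular times set $f^*=\hat f$.

**Lemma 5.1.** Let $A_k=\int_{J_k}Y\lambda$ and $\chi_k=Q(N_k^{1/2},A_k^{1/2})$. Call a window *rough* if $\int_{H_j}u'^2>(\log n)^{-3}$. Except on an event of probability smaller than every power of $1/\log n$, the following hold for all windows contained in $[0,\tau^*]$.

(a) $\sum_{|k-j|\le m}\chi_k\le\frac12\log n+(\log n)^{9/10}$.

(b) If the window is rough, then $\chi_k\le(\log n)^{1/8}$ for each of its bins.

*Proof:* For these bins $A_k\le n$ when $n$ is large. Stopping when the compensator in a bin reaches $1/n$ shows that $P(N_k\ge1,A_k<1/n)\le1/n$. Let $\Omega_1$ be the event that this happens in no bin. Its complement has probability $O(n^{-1/2})$.

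The function $\phi_k(\theta)=\theta N_k-(e^\theta-1)A_k$ is concave and vanishes at zero. Its supremum is $\chi_k$, reached at $\theta^*=\log(N_k/A_k)$. Put $\vartheta=1-1/\log n$ and

$$\Theta=\{0\}\cup\{\pm n\vartheta^i:0\le i\le\lceil2(\log n)^2\rceil\}.$$

We claim that $\max_\Theta\phi_k\ge\vartheta\chi_k-1$ on $\Omega_1$. If $N_k=0$, take $\theta=-n$. If $|\theta^*|\le1/n$, then $\chi_k\le|\theta^*||N_k-A_k|\le1$. In the remaining case $1/n<|\theta^*|\le2\log n$, so $\Theta$ contains a point between $\vartheta\theta^*$ and $\theta^*$, and concavity proves the claim.

For fixed $\theta_k$, the variable $\exp\sum\phi_k(\theta_k)$ is a likelihood ratio and has mean at most one. Hence, for any $q$ bins,

$$P\Big(\Omega_1,\ \sum\chi_k>x\Big)\le(e|\Theta|)^qe^{-\vartheta x}=\exp\{O(q\log\log n)-\vartheta x\}.$$

For (a), take $q=2m+1$ and sum over the $O(n^{1/2})$ windows. For (b), take $q=1$. Since $I(f)\le L$, only $\tilde O(1)$ bins belong to rough windows. ///

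**Theorem 5.2.** For $p\ge1$, uniformly over $f\in\mathcal F(L)$ and over all censoring schemes,

$$E_fD_\infty(f^*)^p\le(\kappa/4)^p+o(1).$$

Consequently, for schemes stable on $B$ and every $0<\beta\le\infty$,

$$\lim_n\ \inf_{\tilde f}\sup_{f\in\mathcal F(L)}E_fD_\beta(\tilde f;B)^p=c_\beta^p.$$

*Proof:* Work on $\Omega$ and on the event of Lemma 5.1. Let $t\in J_j$ be regular, so that $H=H_j$ lies in $[t-r,t+r]\subset[0,\tau^*]$. Put

$$y=u/S(t)^{1/2},\qquad\Psi=\psi(t)/S(t)^{1/2}=\Big(\frac{L\log n}{Y(t)S(t)}\Big)^{1/4}.$$

On $H$ we have $\lambda^{1/2}=y+\tilde O(n^{-1/2})$ and $e_k=(1+o(1))Y(t)\Delta$. Since $W(t)\ge n/\log n$, there is $c>0$ with

$$e_k\Psi^2\ge c(\log n)^{1/4},\qquad me_k\Psi^2\ge c(\log n)^{9/8}.\tag{5.1}$$

By Lemma 4.3, $\hat S(t)/S(t)=1+\tilde O(n^{-1/3})$ and $\omega=(1+o(1))\kappa\Psi/4$. We shall prove that

$$|z^*-y(t)|\le\omega+o(\Psi).\tag{5.2}$$

*Windows that are not rough.* Let $s$ be the oscillation of $\lambda^{1/2}$ on $H$. Then

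$$s^2\sum e_k=O(n|H|^2(\log n)^{-3})+o(1)=o(1).$$

The number $\bar z$ minimizes $\sum e_kQ(z_k,\cdot)$. Comparing it with $\max_H\lambda^{1/2}$, and using Lemma 2.1(c) and Minkowski's inequality, we obtain

$$\chi^{1/2}\le\Big(\sum\chi_k\Big)^{1/2}+o(1).$$

By Lemma 5.1(a), $\chi$ is below the threshold, so $|z^*-\bar z|\le\omega$. Moreover, by Lemma 2.1(a),

$$\Big|\Big(\sum N_k\Big)^{1/2}-\Big(\sum A_k\Big)^{1/2}\Big|^2\le\sum(N_k^{1/2}-A_k^{1/2})^2\le\log n.$$

With (5.1) this gives $\bar z-y(t)=o(\Psi)$, and (5.2) follows.

*Rough windows.* By (2.1) and $W\le2n$, the oscillation of $y$ on a bin is $o(\Psi)$. Lemma 5.1(b) and (5.1) therefore give a number $\eta=o(\Psi)$ such that $|z_k-y|\le\eta$ on $J_k$, for every bin of $H$. If $\chi$ exceeds the threshold, or if $\bar z=0$, then $z^*=z_j$ and (5.2) holds.

Otherwise define

$$y_1=\bar z+\operatorname{sgn}(y-\bar z)\,(|y-\bar z|-\eta)_+.$$

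On $J_k$ this function lies between $\bar z$ and $z_k$. Hence

$$\int_HQ(y_1,\bar z)\le(1+o(1))\frac{\log n}{2Y(t)},\qquad\int_Hy_1'^2\le\frac L{4S(t)}.$$

The window extends at least $m\Delta$ on each side of $t$. By the first bound and (5.1), each side contains a point at which $Q(y_1,\bar z)=o(\Psi^2)$. At these two points $\Pi(y_1)=o(\Psi^2)$, where $\Pi$ is as in Lemma 2.1(b) with $c=\bar z$.

We now use the Cauchy–Schwarz argument familiar from the theory of phase transitions (Modica, 1987):

$$2\mu\{y_1(t)-\bar z\}^2\le2\Pi(y_1(t))\le\int_HQ(y_1,\bar z)^{1/2}|y_1'|+o(\Psi^2)\le(1+o(1))\frac{\Psi^2}{\sqrt8}.$$

Thus $|y_1(t)-\bar z|\le(1+o(1))\kappa\Psi/2$, and so $|z_j-\bar z|\le2\omega+o(\Psi)$. Projection onto $[\bar z-\omega,\bar z+\omega]$ moves $z_j$ by at most $\omega+o(\Psi)$. This proves (5.2), and hence $D_\infty(f^*)\le\kappa/4+o(1)$ on the events considered.

On all of $\Omega$, Lemma 4.2(b) gives $N_k^{1/2}-A_k^{1/2}=\tilde O(1)$. Since $z^*$ lies between $z_j$ and $\bar z$, it follows that $D_\infty(f^*)=\tilde O(1)$ there. The loss is always bounded by a power of $n$. The exceptional events therefore contribute $o(1)$ to each moment. The last assertion follows on combining this bound with Theorems 3.1 and 4.5. ///

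## 6. CONCLUSION

For stable censoring schemes we have found the exact asymptotic minimax risk for the square root of a density with Fisher information at most $L$, in a weighted supremum norm over the regular times. Where $f\ge n^{-\beta}$ with $0<\beta<1/2$, the constant is $1/4$. The first MPLE of Good and Gaskins attains it with one smoothing parameter, $(\log n)/(2L)$, for all such schemes. For $\beta\ge1/2$ the constant is $\kappa/4$, and the least favorable densities describe highly reliable items whose hazard falls briefly almost to zero.

The results are asymptotic, and they assume that $L$ is known and that the test has bounded duration. Near the origin, near mass withdrawals and where $f$ is very small, Lemma 4.3 gives the MPLE the rate $n^{-1/4}$ up to logarithms, as long as $t\le\sigma-4r$. We have not determined its exact constant at those times.
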